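# The Universal Margin Law Fixes the Mean Margin in Random Voting Models with Three or More Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin-to-turnout ratio in elections, divided by its mean, has been reported to follow a universal distribution. It was derived for three candidates with uniform weights, which give a mean ratio of $0.199\ldots$. We ask whether other weights can produce the same distribution with a different mean. We work at large turnout and allow any independent, identically distributed positive weights. With three or more candidates, no other mean is possible. We prove a positive, though numerically tiny, lower bound on the error that is uniform in the weights and in the number of candidates. With two candidates, we construct weights that give the distribution exactly for every positive mean up to $0.199\ldots$, and no larger mean is possible. The difference comes from an inequality between close races and landslides, whose exponent is optimal. Finally, with three candidates, an infinite-dimensional family of nonuniform weights gives exactly the same margin distribution as uniform weights.

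---

A data collapse separates the shape of a distribution from its scale. A mechanism that explains the collapse should therefore be able to change the scale while keeping the shape. Elections offer a setting in which this requirement can be examined exactly.

Pal, Kumar, and Santhanam [1] found that the margin-to-turnout ratio $\mu$, divided by its mean, follows a common curve $F$ in 32 countries. They derived $F$ from a Random Voting Model (RVM) with three uniformly distributed candidate weights, and compared two other protocols by simulation. Their model has $\langle\mu\rangle\approx0.2$, yet in their data the ratio of mean margin to mean turnout is about $0.08$ for Japan and $0.37$ for Tanzania. A sequel [2] showed that two uniform weights give a different curve, although Indian polling booths, with effectively two candidates, follow $F$. Related inverse problems are known in probability. Rossberg [3] showed that the spacing of two observations does not characterize the exponential distribution. Cho, Luo, and Xiao [4] obtained identification from two order statistics jointly, and Ewerhart and Serena [5] studied which distributions are differences of two independent copies. These works concern unnormalized order statistics and differences. To our knowledge, which weights can produce $F$ has not been studied.

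In this Letter, we determine the means compatible with $F$ when the uniform distribution in the RVM is replaced by an arbitrary one. Models with three or more candidates allow only the original mean, while two-candidate models allow a whole interval. We also show that $F$ does not single out uniform weights. All proofs are in the Supplemental Material.

The model is as follows. Each of $c\ge2$ candidates independently draws a weight from a distribution $G$ on $(0,\infty)$. We assume only that $G$ is not a point mass. Throughout, we take the large-turnout limit, in which vote shares equal normalized weights. The specific margin is then

$$\mu=\frac{w_{(c)}-w_{(c-1)}}{w_1+\dots+w_c},\tag{1}$$

where $w_{(c)}$ and $w_{(c-1)}$ are the two largest weights. Let $\mu_*$ denote the specific margin for three weights uniform on $(0,1)$. Its density [1] and survival function on $[0,1]$ are

$$P(u)=\frac{9}{(1+2u)^2}-\frac{4}{(1+u)^2},\qquad S(u)=\frac{(1-u)^2}{(1+u)(1+2u)}.\tag{2}$$

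Its mean is $m_*=\frac12+\frac94\ln3-4\ln2=0.199\ldots$, and $F$ is the distribution of $\mu_*/m_*$. For a general model, set

$$a=\frac{\langle\mu\rangle}{m_*},\qquad D=\sup_u\big|\Pr(\mu\le u)-\Pr(a\mu_*\le u)\big|.\tag{3}$$

Thus $D$ is the Kolmogorov distance between $F$ and the distribution of $\mu/\langle\mu\rangle$.

Large means are easily excluded. Since $\mu\le1$, we have $D\ge S(1/a)$ whenever $a>1$. For smaller means, one might hope to adjust $G$, which is an entire free function. Our main result shows that this fails.

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for every $c\ge3$ and every $G$,*

$$D\ge\kappa\,|1-a|^{168}.\tag{4}$$

*In particular, if $\mu/\langle\mu\rangle$ has distribution $F$, then $\langle\mu\rangle=m_*$.*

The bound is uniform, so a sequence of such models can approach $F$ only if its mean approaches $m_*$. This holds even if $c\to\infty$ and $G$ changes with $c$. The constants are not optimized, and the bound is far too small to be tested on data. It restricts exact derivations and limit theorems, and does not contradict the approximate collapse observed in [1].

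Two candidates behave differently.

**Theorem 2.** *Let $c=2$. For every $0<m\le m_*$, there is a weight distribution on $(0,1]$ for which $\langle\mu\rangle=m$ and $\mu/\langle\mu\rangle$ has exactly the distribution $F$.*

The logarithms of these weights are built from the overshoot of an explicit random walk (Sec. S5). At $m=m_*$, the margin distribution is identical to that of the three-candidate RVM. The occurrence of $F$ in two-way contests is therefore consistent with independent weights.

To see why a third candidate matters, suppose the weights lie in a compact interval away from zero. A margin within $\varepsilon$ of the largest possible value needs one weight near the top of the interval and $c-1$ near the bottom. However, two weights near the top make a close race, and so do $c$ weights near the bottom. If the margin density has a finite slope at zero, both of these events must have probability $O(\varepsilon^2)$. The top then carries mass $O(\varepsilon)$ and the bottom $O(\varepsilon^{2/c})$. This leads to the following bound.

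**Theorem 3.** *Let $c\ge2$. Suppose that $\Pr(\mu\le u)=pu+O(u^2)$ as $u\downarrow0$ for some $p\ge0$, and that the essential supremum $\mu_{\max}$ of $\mu$ is less than $1$. Then*

$$\Pr(\mu>\mu_{\max}-\varepsilon)=O\big(\varepsilon^{3-2/c}\big).\tag{5}$$

*For each $c$, the exponent cannot be increased.*

The universal curve has exponent $2$ at its upper edge, by Eq. (2). Equation (5) permits this only for $c=2$. The same argument shows that pooling finitely many models, each with at least three candidates, cannot give $F$ with a mean other than $m_*$ (Sec. S4).

Since $F$ fixes the mean for three candidates, it might be expected to fix the weights as well. It does not.

**Theorem 4.** *Let $c=3$. Let $\widetilde P\in C^3[0,1]$ be a probability density with $\widetilde P(1)=0$ that is sufficiently close to $P$ in the $C^3$ norm. The choice $\widetilde P=P$ is allowed. Then $\widetilde P$ is the exact density of $\mu$ for an infinite-dimensional family of bounded, compactly supported weight densities. None is uniform, and no two are rescalings of each other.*

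Thus the three-candidate mechanism produces $F$ in many ways, and it also produces every nearby smooth shape that vanishes at the same endpoint.

In summary, for independent, identically distributed weights at large turnout, the set of means compatible with $F$ is $(0,m_*]$ for two candidates and $\{m_*\}$ for three. For four or more it contains no value other than $m_*$. We have not determined whether $m_*$ is attained in that case. An exact account of $F$ at smaller means must therefore use two-way contests, dependent or unequally distributed weights, or a mixture of infinitely many models.

---

# Supplemental Material

Sections S1 and S2 establish the inequality behind Theorems 1 and 3, which are proved in Secs. S3 and S4. Sections S5 and S6 contain the two constructions.

## S1. Random Voting Model: Reduction to Two Candidates

Write $w_j=G^{-1}(U_j)$ with independent uniform $U_j$, and rank the candidates by $U_j$. This also resolves ties. Let $W\ge W'$ be the two largest weights and $R$ the sum of the rest. Define

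$$\Lambda=2W'+R,\qquad Z=\frac{\mu}{1-\mu}=\frac{W-W'}{\Lambda},\qquad \ell=\ln\frac{1+\mu}{1-\mu}=\ln\frac{2W+R}{2W'+R}.$$

Condition on the $c-2$ smallest $U_j$. This fixes $R$. By the Markov property of order statistics [6], the two remaining weights, listed in random order as $\tilde w_1,\tilde w_2$, are conditionally independent and identically distributed. Hence

$$\ell=|Y_1-Y_2|,\qquad Y_i=\ln(2\tilde w_i+R),\tag{S1}$$

where $Y_1,Y_2$ are also conditionally independent and identically distributed.

For $t>0$, the Haar function $\mathbb 1_{(0,t]}-\mathbb 1_{(-t,0]}$ has autocorrelation

$$\psi_t(u)=4(t-|u|)_+-(2t-|u|)_+\ \ge\ -t.$$

We measure close races by

$$\mathcal E(t)=\frac2t\langle\psi_t(\ell)\rangle=\frac2t\left[4\int_0^t\Pr(\ell\le u)\,du-\int_0^{2t}\Pr(\ell\le u)\,du\right].\tag{S2}$$

A term proportional to $u$ in $\Pr(\ell\le u)$ cancels from this expression.

For any finite positive measure $\nu$,

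$$\iint\psi_t(y-y')\,\nu(dy)\,\nu(dy')=\int\big(\nu(s,s+t]-\nu(s-t,s]\big)^2ds.$$

Together with Eq. (S1), this gives $\mathcal E(t)\ge0$ for every model. If $\nu$ is carried by $[y_-,y_+]$, keeping only $s\in(y_+,y_++t/2)$ and $s\in(y_--t/2,y_-)$ gives

$$\frac2t\iint\psi_t\,d\nu\,d\nu\ \ge\ \nu[y_+-t/2,y_+]^2+\nu[y_-,y_-+t/2]^2.\tag{S3}$$

## S2. An Inequality Between Close Races and Landslides

**Lemma.** *Let $c\ge2$, $0<h<z$, and $0<\beta<1$. If $\Pr(Z>z)\le\beta^6$, then*

$$\Pr(Z>z-h)\le4\beta+40X^{3/2-1/c},\qquad X=\mathcal E(4h)+16\beta.\tag{S4}$$

### A. Approximate edges of the weight distribution

Take $c-1$ independent weights. Let $\widehat W$ be their maximum, and let $\widehat\Lambda$ be their sum plus their maximum. If $w$ is one further independent weight, summing over the identity of the winner gives

$$\Pr(Z>z)=c\Pr(w>\widehat W+z\widehat\Lambda).$$

Choose $W_0>0$ with $\Pr(\widehat W<W_0)\le\beta^2\le\Pr(\widehat W\le W_0)$. Choose $\Lambda_0>0$ in the same way for $\widehat\Lambda$, and put $W_1=W_0+z\Lambda_0$.

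Harris's inequality [7] states that decreasing events in independent variables are positively correlated. Therefore $\Pr(\widehat W\le W_0,\widehat\Lambda\le\Lambda_0)\ge\beta^4$. It follows that $c\Pr(w>W_1)\beta^4\le\beta^6$, so

$$\Pr(W>W_1)\le\beta^2.$$

Next, let $A$ be a symmetric event for $c-1$ independent weights, and let $\widehat U$ be the largest of their uniform variables. The losers of the actual election satisfy $A$ with probability

$$c\,\langle\mathbb 1_A(1-\widehat U)\rangle\le\sqrt{2\Pr(A)}.$$

Here we used the Cauchy–Schwarz inequality and $\langle(1-\widehat U)^2\rangle=2/[c(c+1)]$. Hence $\Pr(W'<W_0)$ and $\Pr(\Lambda<\Lambda_0)$ are each at most $\sqrt2\,\beta$. The event

$$\Omega=\{W\le W_1,\ W'\ge W_0,\ \Lambda\ge\Lambda_0\}$$

therefore satisfies $\Pr(\Omega^{\mathsf c})\le\beta^2+2\sqrt2\,\beta\le4\beta$.

### B. Mass near the edges

Condition as in Sec. S1. The event $\Omega$ says precisely that both $\tilde w_i$ lie in the possibly empty interval

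$$I=\big[\max\{W_0,(\Lambda_0-R)/2\},\ W_1\big].$$

Set $\varepsilon=h\Lambda_0$ and $t=4h$. On $I$, the derivative of $w\mapsto\ln(2w+R)$ is at most $2/\Lambda_0$. A point of $I$ within $\varepsilon$ of an endpoint is thus mapped to within $t/2$ of the image of that endpoint.

Apply Eq. (S3) to the conditional distribution of $Y_1$ restricted to the image of $I$, and average. Since $\psi_t\ge-t$,

$$\Pr(\Omega,\,W'\ge W_1-\varepsilon)+\Pr(\Omega,\,W\le W_0+\varepsilon)\le\frac2t\langle\psi_t(\ell)\mathbb 1_\Omega\rangle\le\mathcal E(t)+2\Pr(\Omega^{\mathsf c}).$$

Dropping $\Omega$ on the left costs at most another $2\Pr(\Omega^{\mathsf c})$. Hence

$$\Pr(W'\ge W_1-\varepsilon)+\Pr(W\le W_0+\varepsilon)\le X.\tag{S5}$$

### C. Probability of a landslide

If $X\ge1/11$, the right side of Eq. (S4) exceeds $1$. Assume $X<1/11$, and put

$$p_+=\Pr(w\ge W_1-\varepsilon),\qquad p_-=\Pr(w\le W_0+\varepsilon).$$

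Equation (S5) gives $p_-^c\le X$. It also says that $c$ independent trials with success probability $p_+$ yield two or more successes with probability at most $X$.

For success probability $p\le1/c$, the probability of two or more successes is at least

$$\binom c2p^2(1-p)^{c-2}\ge\frac{(cp)^2}{4e}\ge\frac{(cp)^2}{11}.$$

That probability is increasing in $p$. Since $X<1/11$, we conclude that $p_+<1/c$ and $cp_+\le\sqrt{11X}$.

On $\Omega\cap\{Z>z-h\}$ we have $W-W'>(z-h)\Lambda_0=W_1-W_0-\varepsilon$. This forces $W>W_1-\varepsilon$ and $W'<W_0+\varepsilon$. Consequently

$$\Pr(Z>z-h)\le4\beta+cp_+p_-^{c-1}\le4\beta+\sqrt{11}\,X^{3/2-1/c}.\qquad\blacksquare$$

## S3. Lower Bound on the Distance from the Universal Curve

We prove Theorem 1. There is nothing to prove for $a=1$. If $a>1$, then $a\le1/m_*<6$ and

$$D\ge S(1/a)=\frac{(a-1)^2}{(a+1)(a+2)}\ge\frac{(a-1)^2}{56}.$$

This implies Eq. (4) for a small enough $\kappa$.

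Now let $a<1$, and put $\eta=1-a$. The density $P$, extended by zero, is $28$-Lipschitz on $[0,\infty)$, and $P(0)=5$. Thus $|\Pr(\mu_*\le v)-5v|\le14v^2$ for all $v\ge0$. Using $\mu=\tanh(\ell/2)$ and $0\le v-\tanh v\le v^2$, we find

$$\left|\Pr(\ell\le u)-\frac{5u}{2a}\right|\le D+\frac{5u^2}{a^2}.$$

Equation (S2) then gives

$$\mathcal E(t)\le12D+40t^2/a^2.\tag{S6}$$

We may assume $D<36^{-6}$. Take any $\beta$ with $D^{1/6}<\beta<1/36$, and set $s=6\sqrt\beta<1$. Let $z$ and $z-h$ be the values of $\mu/(1-\mu)$ at $\mu=a$ and $\mu=a(1-s)$. Then $0<h<z$ and $h\le as/\eta^2$. Moreover,

$$\Pr(Z>z)\le D\le\beta^6,\qquad \Pr(Z>z-h)\ge S(1-s)-D\ge\frac{s^2}6-\beta=5\beta.$$

By Eq. (S6), the quantity $X$ in the Lemma satisfies

$$X\le28\beta+\frac{640s^2}{\eta^4}\le\frac{C\beta}{\eta^4},\qquad C=24000.$$

Either $C\beta/\eta^4\ge1$, or the Lemma and the inequality $3/2-1/c\ge7/6$ give

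$$\beta\le40\,(C\beta/\eta^4)^{7/6}.$$

This is the only use of $c\ge3$. In both cases $\beta\ge40^{-6}C^{-7}\eta^{28}$. Letting $\beta\downarrow D^{1/6}$ proves Eq. (4). $\blacksquare$

## S4. Edge Behavior of the Margin Distribution

### A. Upper bound

Under the hypotheses of Theorem 3, $\Pr(\ell\le u)=pu/2+O(u^2)$, so $\mathcal E(t)=O(t^2)$. Apply the Lemma with $z=\mu_{\max}/(1-\mu_{\max})$ and let $\beta\downarrow0$. This gives $\Pr(Z>z-h)=O(h^{3-2/c})$, which is equivalent to Eq. (5).

### B. Optimality of the exponent

For $c=2$, Theorem 2 with $m<m_*$ attains the exponent $2$. For $c\ge3$, take the weight density

$$g(w)=\gamma(w-1)^{\gamma-1}\ \text{ on }(1,2),\qquad 2/c<\gamma\le1.$$

The margin is Lipschitz on $[1,2]^c$ and takes its maximum $1/(c+1)$ at $(2,1,\dots,1)$. Hence, for small $\varepsilon$,

$$\Pr(\mu>\mu_{\max}-\varepsilon)\ge\text{const}\cdot\varepsilon^{1+(c-1)\gamma}.$$

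The exponent tends to $3-2/c$ as $\gamma\downarrow2/c$. It remains to check the hypothesis at zero.

Let $v$ be the third largest weight. The conditional density $\rho$ of $Y_1$ at $\ln(2w+R)$ is $(w+R/2)g(w)/[1-G(v)]$ for $v<w<2$. Since $g$ is nonincreasing, both the supremum and the total variation of $\rho$ are at most $C_c\,g(v)/[1-G(v)]$.

The density of $\ell$ is $q(t)=2\langle\int\rho(y)\rho(y+t)\,dy\rangle$. Therefore

$$0\le q(0)-q(t)=\big\langle\|\rho(\cdot+t)-\rho\|_2^2\big\rangle\le C_c^2\,t\left\langle\frac{g(v)^2}{[1-G(v)]^2}\right\rangle.$$

The density of $v$ is proportional to $G^{c-3}(1-G)^2g$. The last average is thus a constant times $\int_0^1u^{c\gamma-3}du$, which is finite. This also shows that $q(0)\le2\langle\sup\rho\rangle$ is finite. Hence $\Pr(\mu\le u)=2q(0)u+O(u^2)$, and Theorem 3 is proved. $\blacksquare$

### C. Finite mixtures

Suppose a finite mixture of models, each with $c\ge3$, has $\mu$ distributed as $a\mu_*$ with $a<1$. The mixture has $\mathcal E(t)=O(t^2)$. Since $\mathcal E$ is linear in the distribution and nonnegative for each component, every component has $\mathcal E(t)=O(t^2)$. Every component also has $\mu\le a$ almost surely. The Lemma then gives $\Pr(\mu>a-\varepsilon)=O(\varepsilon^{7/3})$ for each of them, contradicting Eq. (2).

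## S5. Computing the Weights for Two Candidates

We prove Theorem 2. Fix $a=m/m_*\in(0,1]$. We need $\ell$ to have the density

$$q(t)=\frac{1-\tau^2}{2a}P(u),\qquad\tau=\tanh\frac t2,\quad u=\frac\tau a,$$

with $q=0$ where $u\ge1$.

### A. Convexity

First,

$$P''(u)=\frac{24}{(1+2u)^4}\left[9-\Big(\frac{1+2u}{1+u}\Big)^4\right]>0\quad\text{on }[0,1].$$

Since $P(1)=0$, convexity gives $-(1-u)P'(u)\ge P(u)$. For $u<1$, differentiation and $\tau\le u$ yield

$$\begin{aligned}\frac{8a\,q''(t)}{1-\tau^2}&=\frac{(1-\tau^2)^2}{a^2}P''-6u(1-\tau^2)P'+(6\tau^2-2)P\\&\ge(1-u^2)^2P''+[6u(1+u)-2]P.\end{aligned}$$

For $u\ge1/3$, both terms on the last line are nonnegative. For $u\le1/3$, we have $P''\ge20$, so the first term exceeds $15$, while $2P\le10$.

If $a<1$, the density reaches zero continuously, and extending it by zero preserves convexity. Thus $q$ is convex on $[0,\infty)$. Being integrable, it is also nonincreasing. Its initial slope is $q'(0)=-7/a^2$.

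### B. Construction

Convexity allows us to define a symmetric random variable $J$ by

$$\Pr(|J|>t)=q'(t)/q'(0),$$

using right derivatives. Its variance is $2/|q'(0)|$. Integration by parts gives, for $\xi\ne0$,

$$\int_0^\infty q(t)\cos(\xi t)\,dt=\frac{|q'(0)|}{\xi^2}\big(1-\langle e^{i\xi J}\rangle\big).\tag{S7}$$

Run a random walk from zero with independent steps distributed as $J$, and let $A$ be its first strictly positive value. We use the classical Wiener–Hopf factorization [8, XVIII.3 and XVIII.5]. For a nondegenerate symmetric walk with finite variance, $A$ exists almost surely, has finite mean, and satisfies

$$1-\langle e^{i\xi J}\rangle=C\,\big|1-\langle e^{i\xi A}\rangle\big|^2\tag{S8}$$

for a constant $C>0$.

Let $Y$ have the stationary overshoot density $\Pr(A>y)/\langle A\rangle$ on $y\ge0$. Its characteristic function is $(\langle e^{i\xi A}\rangle-1)/(i\xi\langle A\rangle)$. By Eqs. (S7) and (S8), the cosine transform of $q$ is a constant multiple of $|\langle e^{i\xi Y}\rangle|^2$. Letting $\xi\to0$ shows that the constant is $1$.

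Hence $|Y-Y'|$ has density $q$ when $Y'$ is an independent copy of $Y$. The weights $w_1=e^{-Y}$ and $w_2=e^{-Y'}$ give $\ell=|Y-Y'|$, as required. $\blacksquare$

## S6. Nonuniform Weights for Three Candidates

We prove Theorem 4 with the implicit function theorem. We show that the linearization at uniform weights is onto. We then find a direction in its kernel that adds positive density above $w=1$, which keeps the corrected weight density nonnegative.

### A. The margin distribution as a cubic map

For $V>1$, to be fixed below, let $\mathcal X$ be the Banach space of signed measures

$$\pi=\pi_1\delta_1+\varphi(r)\,dr,\qquad\varphi\in L^\infty(0,V),$$

with norm $|\pi_1|+\|\varphi\|_\infty$. We represent the weight density as $g(w)=\pi([w,\infty))$ for $w>0$. Uniform weights correspond to $\pi=\delta_1$.

For $0<x<1$, write $b=(1-x)/2$ and $\Psi(x)=\Pr(e^{-\ell}<x)$. Then

$$\Psi(x)=6\iiint\mathbb 1\{w_3<w_2,\ w_2+bw_3<xw_1\}\prod_{j=1}^3g(w_j)\,dw_j.$$

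Expand each $g$ as $\int\mathbb 1_{(0,r]}\,\pi(dr)$, with cutoffs $r,q,p$ for $w_1,w_2,w_3$. Put $p'=\min(p,q)$ and integrate over $w_1,w_2,w_3$ in that order. The function $N(\pi)=bx\Psi$ becomes

$$N(\pi)=\iiint\Big\{\tfrac b{1+b}\big[(xr)^3-(xr-(1+b)p')_+^3\big]-(xr-q)_+^3+(xr-q-bp')_+^3\Big\}\pi(dr)\pi(dq)\pi(dp).\tag{S9}$$

In particular, $N_0=N(\delta_1)=bx^3/(1+b)$.

Let $\mathcal W=W^{4,\infty}[0,1]$ be the space of functions with Lipschitz third derivative. Let $\mathcal Y$ be its closed subspace of functions that are $O(x^3)$ at $0$ and vanish at $1$. We claim that Eq. (S9) comes from a bounded trilinear map $\mathcal X^3\to\mathcal Y$, so that $N$ is smooth.

The endpoint conditions are immediate. Each truncated cube has the form $(xr-s(x))_+^3$ with $s$ affine in $x$. Its third derivative is a bounded step function, with its jump at the root of $xr=s(x)$. It suffices to show that the triples whose root lies in $[x,x']\subset(0,1)$ carry total variation $O(x'-x)$, for three measures of norm at most one.

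Let $v=p'$ for the first truncated cube, and $v=q$ for the other two. There are two cases.

- If $v\ne1$, then $v$ has a bounded density, and $s$ increases in $v$ at rate at least $1$. The root condition confines $v$ to an interval of length $O(x'-x)$.
- If $v=1$, then $s\ge1$. A root $x_0<1$ requires $r>1$ and $x_0\ge1/V$. So $r$ has a bounded density, and $r=s(x_0)/x_0$ is confined to an interval of length $O(x'-x)$.

This proves the claim.

### B. Linearization

For $\sigma\in\mathcal X$ and $x\in[0,1]$, define

$$H(x)=\int(x-r)_+^3\,\sigma(dr),\qquad K(x)=\int(xr-1)_+^3\,\sigma(dr),\qquad\lambda=\int(r^3+2)\,\sigma(dr),$$

and put $E=H+K$. If $\varphi$ is the density part of $\sigma$, then $H''''(x)=6\varphi(x)$ and $K''''(x)=6x^{-5}\varphi(1/x)$. The atom at $1$ affects only $\lambda$. Thus $(\lambda,E,K)$ are coordinates on $\mathcal X$ with an equivalent norm. They range over all $\lambda\in\mathbb R$, all $E\in\mathcal W$ with $E=O(x^4)$, and all $K\in\mathcal W$ vanishing on $[0,1/V]$.

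Let

$$\theta(x)=\frac{x}{1+b}=\frac{2x}{3-x},\qquad\alpha=(1+b)^2(1-b).$$

The map $\theta$ is a diffeomorphism of $[0,1]$ with $\theta(x)\le x$, $\theta'(0)=2/3$, and $\theta'(1)=3/2$. Varying the three factors in Eq. (S9) at $\delta_1$ gives, apart from multiples of $N_0$, the terms

$$-K+(1+b)^2K\circ\theta,\qquad-H+(1+b)^2H\circ\theta,\qquad-b(1+b)^2H\circ\theta.$$

The multiples of $N_0$ add up to $\lambda N_0$. The derivative $L$ of $N$ at $\delta_1$ is therefore

$$L\sigma=\lambda N_0+\mathcal TE+b(1+b)^2K\circ\theta,\qquad\mathcal TE=\alpha\,E\circ\theta-E.\tag{S10}$$

### C. A bounded right inverse

Let $f\in\mathcal Y$. Choose $\lambda$ so that $f_1=f-\lambda N_0$ is $O(x^4)$. Let $Q$ be the cubic Taylor polynomial of $f_1$ at $1$, so that $Q(1)=0$. We first solve for $E$ near the two endpoints, using a small fixed $d>0$.

On $[0,d]$, consider $W^{4,\infty}$ functions that are $O(x^4)$, with norm $\|E''''\|_\infty$. Their lower derivatives are $O(d)$ times this norm. Hence $E\mapsto\alpha E\circ\theta$ has norm at most

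$$\alpha(0)\theta'(0)^4+O(d)=\tfrac29+O(d)<1.$$

A Neumann series solves $\mathcal TE=f_1$ on $[0,d]$.

On $[\theta(1-d),1]$, consider functions that are $O((1-x)^4)$, with the same norm. The equation $\mathcal TE=f_1-Q$ on $[1-d,1]$ is equivalent to

$$E=\frac{E+f_1-Q}{\alpha}\circ\theta^{-1}.$$

The operator acting on $E$ has norm at most $(2/3)^4+O(d)<1$, so this equation is also solvable.

Join the two solutions by the polynomial of degree at most seven that matches their values and first three derivatives. This gives $E\in\mathcal W$. The residual $f_1-\mathcal TE$ vanishes on $[0,d]$ and equals $Q$ on $[1-d,1]$. Since $b$ divides $Q$,

$$K=\frac{f_1-\mathcal TE}{b(1+b)^2}\circ\theta^{-1}\tag{S11}$$

belongs to $\mathcal W$ and vanishes on $[0,\theta(d)]$. The resulting $\sigma$ satisfies $L\sigma=f$.

Now fix $V_0=1/\theta(d)$ and $V=(3V_0-1)/2>V_0$. Let $\mathcal X_0\subset\mathcal X$ consist of the measures carried by $(0,V_0]$. All the steps above are bounded and linear, so they define a bounded right inverse $\mathcal R:\mathcal Y\to\mathcal X_0$ of $L$.

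The space $\ker L\cap\mathcal X_0$ is infinite-dimensional. Indeed, we may take $\lambda=0$, any smooth $E$ with compact support in $(d,1)$, and $K$ from Eq. (S11) with $f_1=0$.

### D. A positive direction in the kernel

Take $\lambda=0$, $E(x)=x^3e(1/x)$, and $K(x)=x^3k(1/x)$. With $x=1/(1+2z)$, the equation $L\sigma=0$ becomes

$$z\,k(1+3z)=(1+3z)\,e(1+2z)-(1+z)\,e(1+3z),\qquad z\ge0.$$

Choose $e(w)=(V_0-w)_+^n$ with an integer $n\ge5V_0+3$. The solution is

$$k(1+3z)=2e(1+3z)+(1+3z)j(z),\qquad j(z)=n\int_2^3(V_0-1-sz)_+^{n-1}\,ds.$$

The function $k$ is $C^4$ and vanishes on $[V,\infty)$, so it defines an element $\sigma_0\in\ker L$.

Differentiation under the integral shows that $j''>0$ whenever $1+3z<V$, and that

$$-j'''\ge\frac{2(n-3)}{V_0}\,j''\ge10j''.$$

Hence $[(1+3z)j]'''=(1+3z)j'''+9j''\le-j''$. Since $e'''\le0$, we obtain $k'''<0$ on $[1,V)$.

For $w\ge1$, the definition of $K$ gives $k(w)=\int(r-w)_+^3\,\sigma_0(dr)$. Therefore

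$$\sigma_0([w,\infty))=-k'''(w)/6>0\qquad(1<w<V).\tag{S12}$$

This function is bounded away from zero on $(1,V_0]$.

### E. Exact solutions

By the implicit function theorem, for small $\sigma\in\ker L$ and $y\in\mathcal Y$ there is $f(\sigma,y)\in\mathcal Y$, depending smoothly on both, such that

$$N\big(\delta_1+\sigma+\mathcal Rf\big)=N_0+y,\qquad\|f\|\le C\big(\|\sigma\|^2+\|y\|\big).$$

Take $\sigma=t(\sigma_0+\sigma_1)$, with $\sigma_1$ in a sufficiently small ball of $\ker L\cap\mathcal X_0$. Fix $t>0$ small, and require $\|y\|\le t^2$. The function $g$ corresponding to $\pi=\delta_1+\sigma+\mathcal Rf$ is nonnegative:

- On $(0,1]$, it equals $1+O(t)$.
- On $(1,V_0]$, it is at least a positive constant times $t$, minus $O(t^2)$, by Eq. (S12).
- Beyond $V_0$, only $t\sigma_0$ contributes, and Eq. (S12) applies.

Let $\widetilde\Psi$ be the distribution function of $e^{-\ell}=(1-\mu)/(1+\mu)$ when $\mu$ has density $\widetilde P$. The condition $\widetilde P(1)=0$ gives $\widetilde\Psi=O(x^2)$. Hence $y=bx\widetilde\Psi-N_0$ lies in $\mathcal Y$, and $\|y\|\le t^2$ when $\widetilde P$ is close enough to $P$ in $C^3$.

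With this $y$, we have $\Psi=\widetilde\Psi$ on $(0,1)$. Letting $x\uparrow1$ gives $(\int g)^3=1$. So $g$ is a probability density whose margin density is $\widetilde P$.

Since $\mathcal X=\ker L\oplus\mathcal R\mathcal Y$, distinct $\sigma_1$ give distinct densities. Each density has exactly one jump on $(0,\infty)$, at $w=1$, and is positive on both sides of it. Thus none is uniform, and no two are rescalings of each other. This proves Theorem 4. $\blacksquare$
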